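# How Long Can You Swim? The Limit of a Game from an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakim, Milionis, Papadimitriou and Piliouras view a game as a map from priors over mixed strategy profiles to distributions over sink equilibria. The map is defined by a noisy replicator dynamics with step size $\eta$ and noise $\delta$. They compute it for priors on pure profiles, treat other priors by experiment, and ask about the trade-off between $\eta$ and $\delta$. We prove that in every game, and from every starting point, the noisy replicator reaches a pure profile in $O(\delta^{-2}\log(1/\delta)\log M)$ expected steps, where $M$ is the total number of strategies. Any samplable prior thus reduces to a pure one, in time near-linear in the size of the game. When the dynamics is implemented by simultaneous multiplicative weights, there is a computational phase transition. For small steps the algorithm works whenever $\delta\ge\eta$, while for every $\gamma>0$ the limit distribution is PSPACE-hard to approximate in the range $\delta\ge\eta^{1+\gamma}$.

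**Keywords:** Replicator Dynamics · Sink Equilibria · Multiplicative Weights

## 1 Introduction

If the meaning of a game is what its players end up doing [15], then one should be able to compute what they end up doing. Hakim et al. [12] turned this into a concrete problem. Play begins at a mixed strategy profile (MSP) drawn from a prior. It follows a noisy replicator dynamics in which extinction is permanent, until it becomes pure. A Markov chain on the better-response graph then carries it to a sink equilibrium [10].

The algorithm of [12] handles the second phase. For the first phase, the evidence of tractability was experimental, and there are reasons to doubt it. The noiseless problem is uncomputable [13]. Nor does small noise obviously help, since a drift of size $\eta$ toward an interior attractor would hold the process for $\exp(\Theta(\eta/\delta^2))$ steps.

> *Question 1: Can the limit of a game be computed efficiently from an arbitrary prior?*

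The first open problem in [12] also asks how the two parameters interact.

> *Question 2: How does the answer depend on the step size and the noise?*

### Our contributions

- We show that no game can keep the noisy replicator mixed for more than $O(\delta^{-2}\log(1/\delta)\log M)$ expected steps (Theorem 1). The constant is absolute, and the bound is optimal up to the factor $\log(1/\delta)$.
- We estimate the limit distribution of any samplable prior with $\tilde O(|G|/(\delta\varepsilon)^2)$ operations and one call to the algorithm of [12] (Theorem 2).
- For simultaneous multiplicative weights, we show that the condition $\delta\ge\eta$ in these results is essentially exact (Theorem 3). Below it, play can stay mixed for $\exp(\Omega(\eta^2/\delta^2))$ steps. The limit is then PSPACE-hard to approximate, even in normal form with a fixed number of players.

### Related work

**Complexity of limit behavior.** Replicator dynamics is Turing complete [2], and its attractors need not correspond one-to-one to sink equilibria [3]. An efficient algorithm for the attractor reached from a given MSP is conjectured in [4]. Hirota [13] shows that noiseless basin probabilities under the uniform prior cannot be approximated by any algorithm. That noise can restore computability is known [6], but methods that discretize the state space take time exponential in its dimension.

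**Noise and pure strategies.** The closest result we know is due to Cauvin, Legacci and Mertikopoulos [7]. In a different model, with payoff noise and no extinction, they show that each player separately comes near a pure strategy. Their bound on the time is exponential in the inverse variance of the noise.

**Volume.** The replicator preserves volume in logit coordinates [9], and multiplicative weights changes it at second order [8]. Exit times of diffusions with incompressible drift can be bounded independently of the drift [14]. That bound does not apply here: our drift and our noise preserve different measures, and the process passes through faces of many dimensions. Lemma 2 uses the forward/backward ratio from fluctuation theorems [16], and is close in spirit to the limits on noisy reversible computation in [1]. The clocked registers of Section 4.3 follow [5, 11].

## 2 Preliminaries

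A game $G$ has $p$ players, disjoint strategy sets $S_i$ of size at least two, and utilities $U_i$ with values in $[0,1]$. We write $M=\sum_i|S_i|$ and $|G|=p\prod_i|S_i|$. The *sink equilibria* are the sink strongly connected components of the graph of unilateral deviations that do not hurt the deviator.

The chain CMC$(G)$ follows an improving deviation with probability proportional to the improvement, and a tie with infinitesimal probability. Let $h_s$ be the vector of limit probabilities with which it reaches each sink equilibrium from the pure profile $s$. These vectors can be computed in polynomial time [12].

The noisy dynamics of [12] is
$$Z_t=\Phi(X_t)+\delta\xi_t,\qquad X_{t+1}=\Pi(Z_t).$$
Here $0<\delta\le 1/2$, the vector $\xi_t$ is a standard Gaussian on the tangent space of the face containing $X_t$, and $\Pi$ is the nearest-point projection onto the closure of that face. We consider the following drifts $\Phi$.

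- **Replicator:** the time-$\eta$ flow of $\dot x_a=x_a(U_i(a,x_{-i})-U_i(x))$, for $a\in S_i$.
- **Multiplicative weights (MWU):** $x_a$ is multiplied by $\exp(\eta U_i(a,x_{-i}))$ and each player renormalizes. The players update *simultaneously*, or one after another (*alternating*).
- **Best response:** $\Phi(x)=x+\eta\sum_i f_i(x)$. Here $f_i$ is the unit vector of a best response to $x_{-i}$, projected to the tangent space, with ties broken by a fixed order.

The formula displayed in [12] uses a best-response vector, while the discussion there describes the replicator and its approximation by MWU. We therefore treat all three.

Let $\tau$ be the first time at which $X_t$ is pure. It is almost surely finite, since every earlier step kills a strategy with probability bounded away from zero. The *limit distribution* of a prior is $\mu=\mathbf E[h_{X_\tau}]$, with $X_0$ drawn from the prior.

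## 3 An Algorithm for Arbitrary Priors

This section establishes the two positive results.

**Theorem 1.** *Suppose that $\Phi$ is*

*(a) the replicator or alternating MWU, with $\eta\le1$; or*

*(b) simultaneous MWU, with $\eta\le\min(\delta,p^{-1/2})$; or*

*(c) best response, with $\eta\le\delta^{3/2}/(10p)$.*

*There is an absolute constant $C$ such that, with $T=\lceil C\delta^{-2}\log(1/\delta)\rceil$, every game and every starting point satisfy $\Pr[\tau>jT]\le M2^{-j}$ for all integers $j\ge0$. In particular,*
$$\mathbf E\tau=O(\delta^{-2}\log(1/\delta)\log M).$$

All three ranges allow $\eta\gg\delta^2$, where the drift dominates the noise. For comparison, take $M/2$ two-strategy players with zero utilities. They perform independent random walks, the last of which is absorbed after $\Omega(\delta^{-2}\log M)$ expected steps.

**Theorem 2.** *Let $\Phi$ be MWU or best response, in the ranges of Theorem 1. Given samples from any prior, one can compute $\hat\mu$ with $\|\hat\mu-\mu\|_2\le\varepsilon$ with probability at least $9/10$. This takes $\tilde O(|G|/(\delta\varepsilon)^2)$ expected arithmetic operations and one call to the algorithm of [12]. For the replicator, the same holds with $\tilde O(1/(\delta\varepsilon)^2)$ additional evaluations of $\Phi$.*

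### 3.1 Outline of the Algorithm

1. Draw $\lceil10/\varepsilon^2\rceil$ MSPs from the prior.
2. Run the noisy dynamics from each of them until it is pure.
3. Apply the algorithm of [12] to the empirical distribution of the resulting profiles.

The difficulty is to show that step 2 ends quickly. By concavity, noise lowers $\sum_a\log x_a$ on average, and to keep the strategies alive the drift must raise it again. The replicator can do so only by expanding Euclidean volume by the same amount. But a face has bounded volume, and each extinction makes room for only a logarithmic amount of further expansion. It will follow that the expected dimension of the face halves every $T$ steps.

### 3.2 Definitions

**Definition 1 (Faces).** The face $F(x)$ is the set of MSPs with the same support as $x$, and $d(x)$ is its dimension. A strategy $a$ is *live* if $0<x_a<1$. The number of live strategies is between $d(x)$ and $2d(x)$.

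**Definition 2 (Volume).** Volume on the affine hull of a face is Lebesgue measure after dropping one supported coordinate of each player. It does not depend on which coordinates are dropped. Every face has volume at most $1$, and a vertex has volume $1$.

**Definition 3 (Forward density).** Let $k(x,\cdot)$ be the density of $Z_t$ given $X_t=x$. A player with $j$ supported strategies contributes a factor at most $\sqrt j\,(2\pi\delta^2)^{-(j-1)/2}$, so $k(x,\cdot)\le\delta^{-d(x)}$. Each live coordinate has variance $\delta^2(1-1/j)\in[\delta^2/2,\delta^2]$.

**Definition 4 (Backward density and gain).** A backward density assigns to each face $F$ a positive function $q$ on $F\times\operatorname{aff}F$ such that $\int_Fq(x,z)\,dx\le1$ for all $z$. At vertices $q=k=1$. Its *gain* is
$$g(x)=\mathbf E\Big[\log\frac{q(x,Z_t)}{k(x,Z_t)}\ \Big|\ X_t=x\Big].$$
In our applications the logarithm grows at most linearly in $|\xi_t|$, uniformly in $x$, so all expectations below exist.

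### 3.3 Algorithm Correctness

We write $\mathcal N$ for a standard normal variable. For $u\ge0$, conditional on $\mathcal N\ge u$, the excess $\mathcal N-u$ is stochastically dominated by $|\mathcal N|$, because its density is proportional to $e^{-ut-t^2/2}$. We call this the *excess bound*.

#### The volume budget

**Lemma 1.** *Let $z\in\operatorname{aff}F$ project to $x'\in F'$, and let $J$ be the set of strategies that die. Then $x'_a\le z_a^+$ for all $a$, and $\sum_{a\in J}|z_a|\le2\sum_az_a^-$. On the set of points that project into $F'$, the map $z\mapsto(x',z_J)$ is injective and preserves volume.*

*Proof.* Consider one player. The projection is $x'_a=(z_a-\vartheta)^+$, and $\vartheta\ge0$ because $\sum_a z_a^+\ge1$. If $j$ strategies survive, then $\sum_{a\in J}z_a=-j\vartheta\le0$. This gives both inequalities. For a survivor $a$ we have $x'_a=z_a+\frac1j\sum_{b\in J}z_b$. After dropping one surviving coordinate, the map is therefore a shear. ∎

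Let $e_{t,a}=\Pr[Z_{t,a}\le0\mid X_t]$ if $a$ is live at time $t$, and $e_{t,a}=0$ otherwise. A strategy with $Z_{t,a}\le0$ dies, and it can die only once. Hence
$$\mathbf E\sum_te_{t,a}\le1.\tag{1}$$

**Lemma 2.** *Fix $X_0$ with $d(X_0)=D$. For every backward density and every $T\ge1$,*
$$\mathbf E\sum_{t=1}^Tg(X_t)\le D\big(\log(1/\delta)+2\log(T+2)+9\big).$$

*Proof.* Let $J_t$ be the set of strategies killed when $Z_t$ is projected, and put
$$W=\prod_{t=1}^T\frac{q(X_t,Z_t)}{k(X_t,Z_t)}\ \prod_{t=0}^T\prod_{a\in J_t}\tfrac12e^{-|Z_{t,a}|}.$$
Fix faces $F_1,\dots,F_{T+1}$. Follow the law of the process restricted to $X_t\in F_t$ and weighted by the factors of $W$ revealed so far. We claim that its density never exceeds $\delta^{-D}$.

This holds for $Z_0$. It passes from $Z_t$ to $X_{t+1}$ by Lemma 1, since the coordinates in $J_t$ are integrated against a probability density. It passes from $X_t$ to $Z_t$ because the weight replaces $k$ by $q$, and $\int q(x,z)\,dx\le1$.

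Each sequence of faces thus contributes at most $\delta^{-D}$ to $\mathbf EW$. A sequence is determined by the death times of at most $2D$ live strategies, so $\mathbf EW\le\delta^{-D}(T+2)^{2D}$. At most $D$ strategies die. Jensen's inequality and Lemma 1 give
$$\mathbf E\sum_{t=1}^Tg(X_t)\le D\log\tfrac1\delta+2D\log(T+2)+D\log2+2\,\mathbf E\sum_{t,a}Z_{t,a}^-.$$

Finally, $\mathbf E[Z_{t,a}^-\mid X_t]\le2e_{t,a}$. If the mean of $Z_{t,a}$ is nonnegative, this follows from the excess bound. Otherwise the mean lies in $[-1,0)$, so $e_{t,a}\ge1/2$ and the expectation is at most $e_{t,a}+\mathbf E\mathcal N^-\le2e_{t,a}$. By (1), the last term in the display is at most $8D$. ∎

#### The gain of the replicator and of MWU

**Lemma 3.** *In cases (a) and (b), $\Phi$ is a smooth injection of each face into itself, and $|\log(\Phi(x)_a/x_a)|\le1$ on the support. Its Jacobian determinant satisfies*
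$$\log\operatorname{Jac}\Phi(x)\ge\sum_{a\ \mathrm{live}}\Big(\log\frac{\Phi(x)_a}{x_a}-\frac{\delta^2}8\Big).$$

*Proof.* The bound on the ratios follows from $\eta\le1$ and $U_i\in[0,1]$.

Use logits $y_a=\log x_a$, taken modulo one additive constant per player. The volume element is $dx=(\prod_ax_a)\,dy$, with the product over the support. If $\Psi$ denotes $\Phi$ in these coordinates, then
$$\operatorname{Jac}\Phi=\operatorname{Jac}\Psi\cdot\prod_a\frac{\Phi(x)_a}{x_a}.$$
Let $u(y)_a=U_i(a,x_{-i})$ for $a\in S_i$. This does not depend on player $i$'s own logits. So the replicator $\dot y=u(y)$ is divergence-free, and alternating MWU is a composition of shears. In case (a), $\Psi$ is therefore a bijection with Jacobian $1$.

In case (b), $\Psi(y)=y+\eta u(y)$. Draw a pure profile $s$ from $x$, and represent a tangent vector by functions $v_j(s_j)$ of mean zero. Then
$$(Du\,v)_a=\operatorname{Cov}\Big(U_i(a,s_{-i}),\ \sum_{j\ne i}v_j(s_j)\Big).$$
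Use the norm $\|v\|=\max_j(\max v_j-\min v_j)$. By Cauchy–Schwarz and independence, this covariance is at most $\sqrt p\,\|v\|/4$ in absolute value. So $\eta u$ is $\frac12$-Lipschitz, and $\Psi$ is injective.

Now choose, for each player $j$, an orthonormal basis $(\psi_{j,l})_l$ of the mean-zero functions in $L^2(x_j)$. The matrix $A$ of $Du$ has zero diagonal blocks. Its other entries are $\mathbf E[U_i(s)\psi_{i,l}(s_i)\psi_{j,l'}(s_j)]$. For fixed $i$ the products $\psi_{i,l}\psi_{j,l'}$ are orthonormal and have mean zero. By Bessel's inequality, the squares of player $i$'s entries sum to at most $\operatorname{Var}U_i\le1/4$.

If $m$ players are mixing, it follows that $\|\eta A\|_F^2\le\eta^2m/4\le1/4$. Since $\operatorname{tr}A=0$,
$$\log\det(I+\eta A)\ge-\sum_{j\ge2}\frac{\|\eta A\|_F^j}{j}\ge-\|\eta A\|_F^2\ge-\frac{\delta^2m}4.$$
There are at least $2m$ live strategies, which completes the proof. ∎

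The next lemma measures the effect of noise on one coordinate. The singularity of the logarithm at zero is paid for by the chance of extinction. Put $\ell(z)=\log\max(z,\delta/e^2)$.

**Lemma 4.** *Let $x,y\in(0,1]$ satisfy $|\log(y/x)|\le1$. Let $Z$ be normal with mean $y$ and variance in $[\delta^2/2,\delta^2]$. Then*
$$\log(y/x)\ge\mathbf E\ell(Z)-\ell(x)+\delta^2/4-52\Pr[Z\le0].$$

*Proof.* Suppose $y\ge\delta$, so that $\ell(x)=\log x$. Write $Z=y(1+V)$, where $V$ is centered normal with variance in $[\delta^2/2,1]$. The cubic $V-V^2/2+V^3/3$ is increasing, exceeds $-2$ at $V=-1$, and is at least $\log(1+V)$ for $V>-1$. Hence
$$\ell(Z)-\log y\le\log\max(1+V,e^{-2})\le V-\frac{V^2}2+\frac{V^3}3+2|V|^3\mathbf 1_{V\le-1}.$$
By the excess bound and $\mathbf E(1+|\mathcal N|)^3<8$, the expectation is at most $-\delta^2/4+16\Pr[Z\le0]$.

Suppose $y<\delta$. Then $\Pr[Z\le0]\ge\Pr[\mathcal N\ge\sqrt2]>1/13$. Also $\ell(x)\ge\log\delta-2$ and $\mathbf E\ell(Z)\le\log\delta+\mathbf E|\mathcal N|$. Thus
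$$\mathbf E\ell(Z)-\ell(x)+\delta^2/4-\log(y/x)<4<52\Pr[Z\le0].\qquad∎$$

#### The gain of best responses

The best-response drift is discontinuous and need not be injective. We compare it with a rule in which one random player takes a longer step.

**Lemma 5.** *In case (c) there is a backward density with $g(x)\ge\delta^2d(x)/4$.*

*Proof.* Fix a face of dimension $d\ge1$ with barycenter $\bar x$ and $m\le d$ mixing players. Sums run over these players. Let $\varphi$ be the density of $\delta\xi$, and set
$$q(x,z)=\frac{(1+\delta^2)^d}{m}\sum_i\varphi\big(z-x-\delta^2(x-\bar x)-m\eta f_i(x)\big).$$
The density $\varphi$ is a product over players, and $f_i$ does not depend on $x_i$ within the face. Integrating the $i$th term over $x_i$ first shows that $\int q\,dx\le1$.

Put $b=\delta(x-\bar x)$ and $v_i=(\eta/\delta)(mf_i-\sum_jf_j)$. Then
$$\sum_iv_i=0,\qquad |b|^2\le d\delta^2,\qquad |v_i|\le\frac{m\eta}{\delta}\le\frac{\sqrt\delta}{10},\qquad |b\cdot v_i|\le2m\eta\le\frac{\delta^{3/2}}5.$$
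Substituting $z=\Phi(x)+\delta\xi$ gives
$$g(x)=d\log(1+\delta^2)-\frac{|b|^2}2+\mathbf E\log R,\qquad R=\frac1m\sum_ie^{(\xi-b)\cdot v_i-|v_i|^2/2}.$$

By convexity, $R\ge0.99$ always, and $\mathbf ER\ge1$. Moreover, $\mathbf ER^2$ is the average over $i,j$ of $\exp(v_i\cdot v_j-b\cdot(v_i+v_j))$. These exponents average to zero and are at most $0.3\delta$ in absolute value. Therefore $\mathbf E(R-1)^2\le\mathbf ER^2-1\le0.09\delta^2$.

Since $\log R\ge(R-1)-(R-1)^2/R$, we get $\mathbf E\log R\ge-\delta^2/10$. Hence $g(x)\ge d\delta^2(\frac78-\frac12-\frac1{10})\ge d\delta^2/4$. ∎

#### Algorithm progression

*Proof of Theorem 1.* Let $D=d(X_0)$. We first find a backward density with
$$\mathbf E\sum_{t=1}^Tg(X_t)\ge\frac{\delta^2}8\sum_{t=1}^T\mathbf Ed(X_t)-2D\big(\log(1/\delta)+54\big).\tag{2}$$
In case (c), Lemma 5 provides one.

In cases (a) and (b), take $q(x,z)=\operatorname{Jac}\Phi(x)\,k(x,z)$. This is a backward density by injectivity and change of variables, and $g=\log\operatorname{Jac}\Phi$. Lemma 1 gives $\ell(Z_{t,a})\ge\ell(X_{t+1,a})$. So Lemmas 3 and 4 yield
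$$g(X_t)\ge\sum_{a\ \mathrm{live}}\Big(\mathbf E[\ell(X_{t+1,a})\mid X_t]-\ell(X_{t,a})+\frac{\delta^2}8-52e_{t,a}\Big).$$
Coordinates that are not live never change. After taking expectations, the $\ell$ terms of each initially live strategy therefore telescope to at least $-\log(1/\delta)-2$. Together with (1), this proves (2).

The dimension $d(X_t)$ never increases. Combining (2) with Lemma 2,
$$\frac{\delta^2T}8\,\mathbf Ed(X_T)\le D\big(3\log(1/\delta)+2\log(T+2)+117\big).$$
For a large enough absolute constant $C$, this gives $\mathbf Ed(X_T)\le D/2$. By the Markov property, $\Pr[\tau>jT]\le\mathbf Ed(X_{jT})\le M2^{-j}$. ∎

### 3.4 Running Time of the Algorithm

*Proof of Theorem 2.* The output averages $\lceil10/\varepsilon^2\rceil$ independent probability vectors with mean $\mu$. So $\mathbf E\|\hat\mu-\mu\|_2^2\le\varepsilon^2/10$, and Markov's inequality gives the accuracy.

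All expected utilities can be found in $O(|G|)$ operations by averaging out one opponent at a time. The projection takes one sort per player. Theorem 1 bounds the number of steps. ∎

To obtain accuracy $\varepsilon$ in total variation, multiply the number of samples by the number of sink equilibria.

For MWU, $O(\log(|G|/\delta\varepsilon))$ bits per number suffice. Store the support exactly and round the probabilities to within $\beta$. This moves $\Phi(X_t)$ by $\mathrm{poly}(M)\beta$, and so changes the law of $Z_t$ by $\mathrm{poly}(M)\beta/\delta$ in total variation. Rounding $Z_t$ gives the wrong support with probability of the same order. Indeed, along the tangent direction that favors $a$, the quantity $z_a-\vartheta$ of Lemma 1 grows at rate at least $1/2$ until it reaches $1$. These error probabilities only add up over the steps.

## 4 Games That Stay Afloat

Throughout this section, $\Phi$ is simultaneous MWU.

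**Theorem 3.** *There are constants $p_0$ and $c>0$ with the following properties.*

*(a) For all sufficiently small $\eta$ there is a game with at most $p_0$ two-strategy players in which, under the uniform prior, $\mathbf E\tau\ge c\exp(c\eta^2/\delta^2)$ for every $\delta$.*

*(b) For every fixed $\gamma>0$, approximating $\mu$ within total variation distance $1/3$ is PSPACE-hard. This holds for normal-form games with at most $p_0$ players, a prior concentrated on one rational MSP, and integers $1/\eta$ and $1/\delta$ given in unary with $\delta\ge\eta^{1+\gamma}$.*

Simultaneous updates can contract volume at a rate of order $\eta^2$, and for $\delta\ll\eta$ this outweighs the noise. We first use the contraction to build a stable oscillator. The oscillator then keeps other players synchronized while they run a long computation.

### 4.1 Conventions

For a player with strategies $0,\dots,n$, put
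$$y_j=\log(x_j/x_0),\qquad r_j(y)=(n+1)(x_j-x_0)\qquad(1\le j\le n).$$
The vector $r$ is linear in the mixed strategy. Its $j$th coordinate is $e^{y_j}-1$ divided by the average of $1,e^{y_1},\dots,e^{y_n}$. So on $\|y\|_\infty\le1$ we have $r(y)=y+O(\|y\|_\infty^2)$, and the first three derivatives of $r$ are bounded in the sup norm, independently of $n$. For $n=1$, $r(y)=2\tanh(y/2)$.

Suppose each $u_j$ is affine in each opponent's mixed strategy separately. Then the update $y_j\mapsto y_j+\eta u_j$ is MWU in a game: give strategy $0$ utility zero and strategy $j$ utility $u_j$. We specify games by such updates. Rescaling utilities from $[-\bar U,\bar U]$ to $[0,1]$ replaces $\eta$ by $2\bar U\eta$ and does not change CMC$(G)$.

**Lemma 6.** *For all $A>0$ and $\varepsilon\in(0,1/2]$ there is $c>0$ with the following property. Consider a window of $N\le A\eta^{-2}$ steps, and suppose $L\delta\sqrt M\le c\eta$. Up to a stopping time, let $f$ have gradient and Hessian bounded by $L$ and $L^2$ within distance $1/L$ of $\Phi(X_t)$. Then, except with probability $3\exp(-c\eta^2/(L\delta)^2)$, every step has $\delta|\xi_t|\le\varepsilon/L$, and*
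$$\Big|\sum_{t\in I}\big(f(Z_t)-f(\Phi(X_t))\big)\Big|\le\varepsilon$$
*for every subinterval $I$ before the stopping time.*

*Proof.* By the chi-square tail bound, $\sum_t|\xi_t|^2>\varepsilon^2/(L\delta)^2$ has probability at most $2^{NM/2}\exp(-\varepsilon^2/(2L\delta)^2)$. Outside this event each step is as small as claimed, and the second-order Taylor remainders sum to at most $\varepsilon^2/2$.

The linear terms form a martingale with conditionally Gaussian increments of variance at most $L^2\delta^2$. Its absolute value ever exceeds $\varepsilon/4$ with probability at most $2\exp(-\varepsilon^2/(32NL^2\delta^2))$. Since $NM\le Ac^2/(L\delta)^2$, a small $c$ suffices. ∎

### 4.2 An Oscillator

**Lemma 7.** *There are absolute constants $\bar a,\Theta>0$ such that the following holds for every $\varepsilon>0$, with $c,C$ depending on $\varepsilon$. For all small $\eta$ there is a game with a fixed number of two-strategy players and utilities bounded by $C$, which are rational if $\eta$ is. There is also a nonempty open set of initial MSPs, independent of $\eta$. From this set, if $\delta\le c\eta$, then except with probability $CT\exp(-c\eta^2/\delta^2)$, up to time $T$:*

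1. *no strategy dies, and the first player's logit $\theta$ satisfies $|\theta|\le\Theta$;*
2. *the MWU step moves $\theta$ by $\eta a_t$, where $|a_t|\le1$ and $\big|\sum_{t\in I}(a_t^2-\bar a)\big|\le\varepsilon|I|+C/\eta$ for every interval $I$.*

*Proof.* **A planar model.** Let $w$ be the diffeomorphism of $\mathbb R$ with $w(0)=0$ and $w'=e^{-w^2/2}$. Put $\alpha=we^{-w^2/2}$, so that $\alpha'=(1-w^2)e^{-w^2}$. The system
$$\dot y=\alpha(z),\qquad\dot z=-\alpha(y)$$
conserves $H=(w(y)^2+w(z)^2)/2$. Writing $(w(y),w(z))=\sqrt{2H}(\sin\phi,\cos\phi)$, we find $\dot\phi=e^{-H}$.

An Euler step of size $\eta$ changes $H$ by $\eta^2Q+O(\eta^3)$, where
$$Q=\tfrac12\big(\alpha'(y)\alpha(z)^2+\alpha'(z)\alpha(y)^2\big)=e^{-2H}\Big(H-\frac{H^2}2+\frac{H^2}2\cos4\phi\Big).$$
The oscillating term is cancelled by the time derivative of $K=-\frac18e^{-H}H^2\sin4\phi$. On the annulus $1<H<3$, the step therefore changes $H+\eta K$ by
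$$\eta^2e^{-2H}H(1-H/2)+O(\eta^3).\tag{3}$$
This points toward the level $H=2$ from both sides. Let $\bar a$ be the time average of $\alpha(z)^2$ on that level.

**The game.** Fix a small $\rho\le1/4$. By Weierstrass approximation, choose a rational polynomial $R$ such that $R\circ r$ is $C^1$-close to $\alpha$ on the interval $\{|w|\le3\}$. Choose $m\ge2$ and a multi-affine $\hat R$ in $m$ variables with $\hat R(t,\dots,t)=R(t)$. Take $2m$ players with updates
$$y_j\mapsto y_j+\eta\hat R(r(z_1),\dots,r(z_m))+\lambda\eta^2\sum_{l\ne j}r(y_l),$$
$$z_j\mapsto z_j-\eta\hat R(r(y_1),\dots,r(y_m))+\lambda\eta^2\sum_{l\ne j}r(z_l),$$
where $\lambda>0$ is rational.

Use the coordinates $y=y_1$, $z=z_1$ and the vector $b$ of offsets $y_j-y_1$ and $z_j-z_1$. The offset $y_j-y_1$ changes by exactly $-\lambda\eta^2(r(y_j)-r(y_1))$, and similarly for $z$. So on bounded sets $|b|^2$ shrinks by a factor $1-\Omega(\lambda\eta^2)$.

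For fixed $b$, write the two values of $\hat R$ as $\alpha_b(y)$ and $\beta_b(z)$. On the annulus, define
$$V=\int_0^y\alpha_b+\int_0^z\beta_b+\eta K-2.$$
In the increment of $V$, the terms of order $\eta$ cancel exactly. What remains is
$$\eta^2\Big(\tfrac12(\alpha_b'\beta_b^2+\beta_b'\alpha_b^2)+\nabla K\cdot(\beta_b,-\alpha_b)+O(\lambda)+O(\eta)\Big).$$
Choose, in this order, $R$ accurate enough, then $\rho'$, $\lambda$ and $\eta$ small enough. For $|b|\le\rho'$, the bracket is then as close as we wish to the coefficient in (3), and $|V-(H-2)|\le\rho/4$.

Put $\Psi_1=V^2/\rho^2$ and $\Psi_2=|b|^2/\rho'^2$. While both are below $1$, an MWU step changes each by $O(\eta^2)$. It lowers $\Psi_i$ by at least $c_1\eta^2$ whenever $\Psi_i\ge1/4$, for a constant $c_1>0$.

**The noise.** Apply Lemma 6 to $\Psi_1,\Psi_2,y,z$ on windows of $\lceil1/(c_1\eta^2)\rceil$ steps, with constant $L$ and a tolerance at most $1/8$. Outside the exceptional event, $t$ steps into a window,
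$$\Psi_i(t)\le\max\big(\Psi_i(0)-c_1\eta^2t,\ \tfrac14+O(\eta^2)\big)+\tfrac18.$$
So a window that starts with both $\Psi_i\le1/2$ keeps them below $1$ and ends with both at most $1/2$. The steps are too short to jump out of the annulus. Starting in $\{|H-2|<\rho/4,\ |b|<\rho'/2\}$ and taking a union bound over windows proves claim 1.

For claim 2, consider any block of $\lfloor2\pi e^2/\eta\rfloor$ steps. By Grönwall's inequality, $(y,z)$ follows one period of a planar solution on $H=2$, and $a_t$ follows $\alpha(z)$. The errors are arbitrarily small if $\rho$ and the later tolerances are small. So $|a_t|\le1$, because $|\alpha|\le e^{-1/2}$, and the block average of $a_t^2$ is within $\varepsilon$ of $\bar a$. Now split $I$ into blocks and a remainder. ∎

*Proof of Theorem 3(a).* The initial set of Lemma 7 has constant probability under the uniform prior. Take $T$ to be a small multiple of $\exp(c\eta^2/\delta^2)$ and rescale the utilities. When $\eta/\delta$ is bounded, the claim follows from $\tau\ge1$ after decreasing $c$. ∎

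### 4.3 A Robust Computation

Fix a polynomial-space Turing machine for a PSPACE-complete language. Encode its configurations on a given input as $\Gamma\in\{0,1\}^N$, cell by cell, so that each bit of $\mathrm{next}(\Gamma)$ depends on $O(1)$ bits of $\Gamma$. Two bits, *yes* and *no*, start at $0$. Within $2^N$ steps the correct one becomes $1$ forever, and the other stays $0$. We consider only configurations on this run.

From now on, norms are sup norms unless stated otherwise, and constants do not depend on the input.

Extend $\mathrm{next}$ multilinearly. Let $\sigma$ be $0$ below $1/3$, equal to $1$ above $2/3$, and linear in between. It acts on vectors coordinatewise. Take registers $A,B\in\mathbb R^N$, a clock $\omega\in\mathbb R^2$, a feedback variable $u$ and an output $\chi\in[0,1]$, with
$$\begin{aligned}
\dot\omega&=(-\omega_2,\omega_1)+(1-\omega_1^2-\omega_2^2)\,\omega, & \dot u&=-u+2\chi-1,\\
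\dot B&=\Lambda\,\sigma(\omega_2)\,\big(\mathrm{next}(\sigma(A))-B\big), & \dot\chi&=\chi(1-\chi)f_0,\\
\dot A&=\Lambda\,\sigma(-\omega_2)\,\big(\sigma(B)-A\big), & f_0&=-u+10\big(\sigma(A_{\rm yes})-\sigma(A_{\rm no})\big).
\end{aligned}\tag{4}$$
Write $v=(A,B,\omega,u)\in\mathbb R^n$, with $n=2N+3$, and write its equation as $\dot v=-v+f(v,\chi)$. A player's logit update cannot depend on that player's own state, so we replace $v$ by copies that read one another.

**Lemma 8.** *There are constants $k$ (even) and $\varepsilon_0>0$, and a system computable in polynomial time,*
$$\dot v^j=-v^j+P^j\quad(1\le j\le k),\qquad\dot\chi=\chi(1-\chi)P^0,\tag{5}$$
*with the following properties. Each $P^j$ is multi-affine in $v^1,\dots,v^k,\chi$, with boundedly many monomials per coordinate and bounded rational coefficients. $P^j$ does not involve $v^j$, and $P^0$ does not involve $\chi$. There are sets $\mathcal R(\Gamma)$ of states such that:*

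1. *a solution starting in $\mathcal R(\Gamma)$ keeps $\|v^j\|\le2$ until a time $s\in[6,7]$, at which its $\varepsilon_0$-neighborhood (with $\chi\in[0,1]$) lies in $\mathcal R(\mathrm{next}(\Gamma))$;*
2. *if $\Gamma$ is accepting, then $\chi\ge0.99$ on $\mathcal R(\Gamma)$, and $P^0\ge1$ within distance $\varepsilon_0$ of that solution; the symmetric statement holds if $\Gamma$ is rejecting.*

*Proof.* We first analyze (4). Before halting, $(\chi,u)=(1/2,0)$ is a rest point with eigenvalues $(-1\pm i)/2$. Choose a norm adapted to it that dominates the sup norm. For small $\zeta\le0.01$, its $\zeta$-ball is carried into its $\zeta/2$-ball in any time $s\ge6$. Choose an integer $\Lambda\ge10$ with $2e^{-\Lambda}\le\zeta/2$.

Call a state *good for $\Gamma$* if $(A,B,\omega)$ is within $\zeta$ of $(\Gamma,\Gamma,(1,0))$ and:

- $(\chi,u)$ is in the $\zeta$-ball, if $\Gamma$ has not halted;
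- $\chi\ge0.99$ and $|u|\le1+\zeta$, if $\Gamma$ accepts;
- $\chi\le0.01$ and $|u|\le1+\zeta$, if $\Gamma$ rejects.

The clock turns at unit angular speed, and its radius is attracted to $1$. From a good state, let $s\in[6,7]$ be the time at which its angle reaches $2\pi$. In the first half-turn, $A$ is frozen and $B$ moves toward $\mathrm{next}(\Gamma)$. In the second, $B$ is frozen and $A$ moves toward $\mathrm{next}(\Gamma)$. Each gate is fully open for more than one time unit. So the registers and the clock end within $\zeta/2$ of their targets.

If $\mathrm{next}(\Gamma)$ accepts, then $\sigma(A_{\rm yes})=1$ during the last two time units. The logit of $\chi$ then gains at least $20-7(1+\zeta)$, so that $\chi\ge0.999$ at the end. The interval $[-1,1]$ attracts $u$ at unit rate. If $\Gamma$ itself accepts, then $f_0\ge8$ throughout. Rejection is symmetric.

Thus the final state is good for $\mathrm{next}(\Gamma)$ with a constant margin. Each coordinate of (4) involves $O(1)$ variables, so its Lipschitz constant on $\|v\|\le3$ is bounded. By Grönwall's inequality, these conclusions survive, with a smaller margin, any perturbation of the field of size at most some constant $\varepsilon_1$.

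Only finitely many kinds of coordinate functions occur in $f$ and $f_0$. Approximate them within $\varepsilon_1/2$ on $\|v\|\le3$ by rational polynomials. Keep the coordinate $f_u=2\chi-1$ exact; it is the only one involving $\chi$. To form $P^j$, replace each monomial $v_{a_1}\cdots v_{a_m}$ by the average of $v^{j_1}_{a_1}\cdots v^{j_m}_{a_m}$ over all distinct $j_1,\dots,j_m\in\{1,\dots,k\}\setminus\{j\}$. Form $P^0$ from the approximation of $f_0$ in the same way.

Pair the terms of $P^j$ and $P^l$ by exchanging $j$ and $l$. Only a fraction $O(1/k)$ of them change, so $\|P^j-P^l\|=O(1/k)\|v^j-v^l\|$. For large $k$, the *spread* $\max_{j,l}\|v^j-v^l\|$ therefore decays at rate at least $1/2$.

If the spread is at most a small constant $\varepsilon_2$, then $(v^1,\chi)$ solves an $\varepsilon_1$-perturbation of (4). Let $\mathcal R(\Gamma)$ consist of the states with spread at most $\varepsilon_2$ in which $(v^1,\chi)$ is good for $\Gamma$. ∎

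### 4.4 The Reduction

*Proof of Theorem 3(b).* **The players.** Take the oscillator of Lemma 7, whose first logit is updated by $\theta\mapsto\theta+\eta a$. Add $k$ players with $n+1$ strategies and logits $y^1,\dots,y^k$, paired into twins $j,j'$. Add an output player, who plays $+1$ with probability $\chi$ and $-1$ otherwise.

Fix a small rational $\kappa>0$ and a rational $\nu=(1+O(\kappa))\kappa^2\bar a/2$. The updates are
$$y^j\mapsto y^j+\eta\kappa\,a\,r(y^{j'})+\eta^2\kappa\nu P^j,\qquad \log\frac{\chi}{1-\chi}\mapsto\log\frac{\chi}{1-\chi}+\eta^2\nu P^0,$$
where the polynomials are evaluated at $r(y^1)/\kappa,\dots,r(y^k)/\kappa$ and $\chi$. Each increment is multi-affine in the other players' strategies. This defines a game with a constant number of players, polynomial size, and utilities bounded by a polynomial in $n$ that does not depend on $\eta$. The added players do not affect the oscillator.

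**The oscillator supplies damping.** For a pair of twins, put $Y=(y^j,y^{j'})$ and $E(Y)=\kappa(r(y^{j'}),r(y^j))$. Let $\psi_\theta$ be the flow of the vector field $E$, and define
$$(v^j,v^{j'})=\kappa^{-1}\psi_{-\theta}(Y).$$
Suppose $\|v\|\le3$ and $|\theta|\le\Theta+1$. The bounds on $r$ in Section 4.1 give
$$D\psi_{-\theta}=I+O(\kappa),\qquad r(y^j)/\kappa=v^j+O(\kappa),\qquad DE(Y)\,E(Y)=\kappa^3\big((v^j,v^{j'})+O(\kappa)\big).$$
By Taylor's formula, the updated pair is
$$Y^+=\psi_{\eta a}(Y)+\eta^2\Big(\kappa\nu(P^j,P^{j'})-\frac{a^2}2DE(Y)\,E(Y)\Big)+O(\eta^3).$$
Apply $\psi_{-\theta-\eta a}$. The motion of order $\eta$ cancels exactly. For $\eta$ small in terms of $\kappa$, one MWU step is therefore
$$\begin{aligned}v^j&\mapsto v^j+\nu\eta^2\Big(P^j(v,\chi)-\frac{a^2}{\bar a}v^j+O(\kappa)\Big),\\ \chi&\mapsto\chi+\nu\eta^2\big(\chi(1-\chi)P^0(v)+O(\kappa)\big).\end{aligned}\tag{6}$$
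The implied constants depend neither on $n$ nor on the tolerance $\varepsilon$ of Lemma 7.

**Play follows (5).** Set $\delta=\eta/n^2$, where $\eta\le1/n$ is an inverse polynomial fixed below. Suppose the state lies in $\mathcal R(\Gamma)$. Compare the next $\lfloor s/(\nu\eta^2)\rfloor$ steps with the solution $v_*$ of (5) from that state, stopping if $\|v\|$ exceeds $3$. There are three sources of error.

- The remainders in (6) and the discretization contribute $O(\kappa+\eta)$.
- Replacing $a_t^2$ by $\bar a$ contributes the partial sums of $\nu\eta^2(a_t^2/\bar a-1)\,v_*(\nu\eta^2t)$. Since $v_*$ is bounded and Lipschitz, summation by parts and Lemma 7 bound these by $O(\varepsilon)+o(1)$.
- The noise contributes at most $2\varepsilon$, except with probability $O(n)e^{-\Omega(n^2)}$. This is Lemma 6 applied to each coordinate, with $L$ and $M$ of order $n$. Only $\chi$ can be affected by the projection. This happens at most once, and changes it by at most one noise increment.

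The coefficients in (6) have bounded Lipschitz constants. Take $\kappa$ and $\varepsilon$ to be small constants, and $n$ large. By Grönwall's inequality, the process stays within $\varepsilon_0/2$ of the solution. So it is never stopped, and it ends in $\mathcal R(\mathrm{next}(\Gamma))$.

Let $\Gamma_0$ be the initial configuration. Start from a rational MSP with the oscillator in its initial set, $\chi=1/2$, and each $y^j$ within $\kappa^2$ of $\kappa(\Gamma_0,\Gamma_0,(1,0),0)$. For small $\kappa$ this state lies in $\mathcal R(\Gamma_0)$. Take a union bound over $2^N\mathrm{poly}(n)$ steps. With probability $1-o(1)$, the oscillator and the simulation both work until the machine halts, and for $\delta^{-3}$ further steps.

Suppose the machine accepts. During those further steps, Lemma 8 shows that the MWU update never lowers $\chi$ and that $\chi$ is not absorbed at $0$. Until it reaches $1$, the increase of $\chi$ dominates a Gaussian random walk with step variance $\delta^2/2$. Such a walk rises by $1$ within $\delta^{-3}$ steps with probability $1-o(1)$. So the output player ends at $+1$ with probability $1-o(1)$. Symmetrically, it ends at $-1$ if the machine rejects.

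**Locking the answer.** Let $\Delta=\mathrm{poly}(n)$ be an integer bounding the total improvement over all deviations from any pure profile of the game so far. Add two players with strategies $l,l'\in\{-1,0,1\}$. The first has utility
$$100\Delta\,(2\,l\,s_{\rm out}-|l|+4\,l\,l'),$$
where $s_{\rm out}$ is the output player's strategy. The second is symmetric, and no other utility depends on them. Both start at the pure strategy $0$, and so stay there until time $\tau$.

Suppose $s_{\rm out}=1$. At $(0,0)$, $(1,0)$ and $(0,1)$, their only weakly improving moves are from $0$ to $1$, and each gains at least $100\Delta$. With probability at least $0.98$, the first two moves of CMC$(G)$ therefore lead to $(1,1)$. There, every deviation of either player is strictly harmful, whatever $s_{\rm out}$ is.

So on acceptance, $\mu$ gives mass at least $0.9$ to sink equilibria with $l=l'=1$. On rejection, it gives mass at least $0.9$ to those with $l=l'=-1$. An approximation within $1/3$ distinguishes the two cases.

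**The parameters.** We may assume that $\gamma\le1$ is rational. Let the integer $\bar U=\mathrm{poly}(n)$ bound all utilities. After rescaling to $[0,1]$, the step size is $\eta'=2\bar U\eta$. Choose $1/\eta'=\lceil(2\bar Un^2)^{1/\gamma}\rceil$. Then $\delta=\eta'/(2\bar Un^2)\ge(\eta')^{1+\gamma}$, and both $1/\eta'$ and $1/\delta$ are polynomially bounded integers. ∎

## 5 Discussion and Open Questions

With inverse-polynomial noise, the limit of a game under the replicator can be estimated from any samplable prior in polynomially many steps. The fast convergence observed in [12] is thus backed by a worst-case guarantee, provided the discretization is chosen with care: players should either update in turn, or use noise at least as large as the step. Theorem 1 does not depend on how the game is represented. In graphical and polymatrix games, too, the mixed phase can be simulated in polynomial time, so any intractability there lies in the pure phase.

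Several questions remain.

- Is the factor $\log(1/\delta)$ in Theorem 1 necessary?
- We located the threshold only for MWU. For simultaneous best responses, how far can the condition $\eta\le\delta^{3/2}/(10p)$ be relaxed?
- Does Theorem 3(b) hold with two players, or with the uniform prior?
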